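\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cDDp}{{\mathcal{DD}_+}}
\newcommand{\mH}{\mathcal H}
\newcommand{\mHp}{\mathcal H_{+}}
\newcommand{\Hinf}{{\mathbb{H}_\infty}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\diag}[1]{\mathrm{diag}\left\{#1\right\}}
\renewcommand{\Re}{\mathrm{Re}}

\begin{document}
\title{On a Least Squares Proof of Existence of Solutions\\ to Structured Lyapunov Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of a theorem of Sootla and Anderson, which obtains a block-diagonal solution to a Lyapunov inequality from an $\mH$ matrix condition on the blocks of the drift matrix. The original proof and its later extensions rest on the Bounded Real Lemma. We instead minimise a sum of squares for each diagonal block, and use a single eigenvector to show that the minimum is zero. One weighted sum then yields the solution, for any number of blocks. We also recover the explicit diagonal solution and the small gain condition given by the same authors.
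\end{abstract}

\section{Introduction}
A block-diagonal solution to a Lyapunov inequality certifies stability of a network by a sum of quadratic functions, one for each subsystem. Such solutions are needed in decentralised control and in structured model reduction, but a stable drift matrix may fail to have one. Diagonal solutions are known to exist for stable Metzler matrices~\cite{Araki,BP} and for stable $\mH$ matrices~\cite{HS}.

Sootla and Anderson~\cite{SA} proved two theorems in this direction. The first gives a diagonal solution for $\mH$ matrices explicitly. The second, which we regard as their main result, gives a block-diagonal solution for matrices with two diagonal blocks. Its proof obtains two Riccati equations from the Bounded Real Lemma, perturbs one of them, and joins them by Schur complements. Sootla, Zheng and Papachristodoulou~\cite{SZP17,SZP19} extended the result to any number of blocks and to sharper comparison matrices. They assign a multiplier to every coupling, bound the $\Hinf$ norm of each weighted block row, apply the Bounded Real Lemma, and add up the resulting matrix inequalities. In all three papers the existence of the blocks of the solution, which is the hard part, is left to that lemma~\cite{ZDG}.

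In this paper, we prove both theorems of~\cite{SA} from elementary linear algebra and calculus. As in the works above, we use one Riccati inequality per block. Its solvability is classical~\cite{Willems,HP}, and so are the weights with which we combine the blocks~\cite{Araki}. Our contribution is the proof: solvability is read off from the optimality conditions of a least squares problem, and the blocks are combined in one estimate. The closest arguments known to us are the duality proofs of the Kalman--Yakubovich--Popov (KYP) lemma~\cite{Rantzer,BV}. From these we borrow the idea of extracting a frequency from a positive semidefinite certificate of infeasibility.

Section~\ref{s:prel} collects the definitions, and Section~\ref{s:problem} fixes the hypotheses. We treat the diagonal case in Section~\ref{s:diag} and, independently of it, the block-diagonal case in Section~\ref{s:block}. An example follows in Section~\ref{s:example}, and Section~\ref{s:con} compares the proof with the earlier ones.

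\emph{\textbf{Notation}:} We write $A\ge 0$ and $A\gg 0$ for entrywise nonnegativity and positivity, and $A\succeq 0$ and $A\succ 0$ for positive semidefiniteness and definiteness. The Euclidean norm and its induced norm are $\|\cdot\|_2$, the Frobenius norm is $\|\cdot\|_F$, and $\underline\sigma$ is the least singular value. The conjugate transpose of $A$ is $A^\ast$, the imaginary unit is $\jmath$, and $\mathbf 1$ is the vector of ones. For a stable transfer matrix, $\|K\|_\Hinf=\sup_{\omega\in\R}\|K(\jmath\omega)\|_2$.

\section{Preliminaries}\label{s:prel}
Let $\alpha=\{k_1,\dots,k_n\}$. A real square matrix $A$ is \emph{$\alpha$-partitioned} if it is divided into blocks $A_{ij}\in\R^{k_i\times k_j}$. It is \emph{$\alpha$-diagonally stable} if
\begin{equation}\label{eq:lyap}
AX+XA^T\prec 0
\end{equation}
holds for some $\alpha$-partitioned $X\succ 0$ whose off-diagonal blocks vanish. Such an $A$ is Hurwitz, that is, its eigenvalues have negative real parts.

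\begin{defn}
The \emph{$\alpha$-comparison matrix} $\cM^\alpha(A)\in\R^{n\times n}$ has the entries
\[
m_{ii}=\underline\sigma(A_{ii}),\qquad m_{ij}=-\|A_{ij}\|_2\quad (i\ne j).
\]
For $\alpha=\{1,\dots,1\}$ it is denoted by $\cM(A)$.
\end{defn}

\begin{defn}
A matrix $A$ with positive diagonal entries is an \emph{$\mHp$ matrix} if no eigenvalue of $\cM(A)$ has a negative real part. It belongs to $\cDDp$ if $a_{ii}>\sum_{j\ne i}|a_{ij}|$ and $a_{ii}>\sum_{j\ne i}|a_{ji}|$ for all $i$.
\end{defn}

By Gershgorin's theorem, symmetric matrices in $\cDDp$ are positive definite. We also need a standard fact about M-matrices (cf.~\cite{BP}), whose proof we include for completeness.

\begin{lem}\label{lem:vectors}
Let $M\in\R^{n\times n}$ be nonsingular, with nonpositive off-diagonal entries and with no eigenvalue of negative real part. Then there exist $v,w\in\R^n$ such that
\begin{equation}\label{eq:vw}
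v\gg0,\quad w\gg 0,\quad Mv\gg0,\quad M^Tw\gg0.
\end{equation}
\end{lem}
\begin{proof}
For large $c$ we have $cI-M\ge0$, hence $e^{-tM}=e^{-ct}e^{t(cI-M)}\ge0$ for $t\ge0$. Therefore
\[
M^{-1}=\lim_{\varepsilon\downarrow0}(M+\varepsilon I)^{-1}
=\lim_{\varepsilon\downarrow0}\int_0^\infty e^{-\varepsilon t}e^{-tM}dt\ge0 .
\]
Since $M^{-1}$ has no zero row or column, we can take $v=M^{-1}\mathbf 1$ and $w=(M^{-1})^T\mathbf 1$.
\end{proof}

\section{Problem Formulation}\label{s:problem}
We consider $\alpha$-partitioned matrices $A$ with the following properties.
\begin{itemize}
\item[(a)] $\cM^\alpha(A)$ is a nonsingular $\mHp$ matrix.
\item[(b)] Every $A_{ii}$ is Hurwitz, and for every $\gamma>\|A_{ii}^{-1}\|_2$ the Hamiltonian matrix
\[
H_i(\gamma)=\begin{pmatrix}A_{ii}&\gamma^{-2}I\\-I&-A_{ii}^T\end{pmatrix}
\]
has no eigenvalue on the imaginary axis.
\end{itemize}
Our problem is to \emph{show directly that (a) and (b) imply $\alpha$-diagonal stability}. For $n=2$ this is~\cite[Theorem~2]{SA}.

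The word ``nonsingular'' in (a) is implicit in~\cite{SA}. The argument there uses a vector $d\gg0$ with $\cM^\alpha(A)d\gg0$, which forces $\cM^\alpha(A)$ to be nonsingular. The word cannot be omitted: with $\alpha=\{1,1\}$, the matrix
\[
A=\begin{pmatrix}-1&1\\1&-1\end{pmatrix}
\]
meets all the other requirements and is not even Hurwitz.

\section{Diagonal Solutions for $\mH$ Matrices}\label{s:diag}
We start with~\cite[Theorem~1]{SA}. The two-sided scaling below is classical and appears in the proof of point 3) in~\cite{SA}. We only observe that it gives point 2) as well, so that the separate argument there through Wielandt's theorem is unnecessary.

\begin{thm}\label{thm:diag}
Suppose that $-A$ is an $\mHp$ matrix and that $M=\cM(A)$ is nonsingular.
\begin{enumerate}
\item There exist $v$, $w$ satisfying~\eqref{eq:vw}.
\item For any such $v$, $w$, put $P_v=\diag{v_1,\dots,v_n}$, $P_w=\diag{w_1,\dots,w_n}$ and $X=P_vP_w^{-1}$. Then $-(AX+XA^T)$ is a positive definite $\mHp$ matrix.
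\item The diagonal matrix $Y=P_vP_w\succ0$ satisfies
\[
-P_wAP_w^{-1}Y-YP_w^{-1}A^TP_w\in\cDDp .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Point 1) is Lemma~\ref{lem:vectors}. The entries of $B=-P_wAP_v$ satisfy
\begin{align*}
b_{ii}-\textstyle\sum_{j\ne i}|b_{ij}|&=w_i(Mv)_i>0,\\
b_{ii}-\textstyle\sum_{j\ne i}|b_{ji}|&=v_i(M^Tw)_i>0.
\end{align*}
Adding these gives $B+B^T\in\cDDp$, which is point 3). Hence $B+B^T$ and its comparison matrix are positive definite. Multiplication by $P_w^{-1}$ on both sides turns them into $-(AX+XA^T)$ and its comparison matrix, which gives point 2).
\end{proof}

\section{Block-Diagonal Solutions via Least Squares}\label{s:block}
\subsection{A Riccati Inequality for One Block}
The following statement is a special case of the non-strict KYP lemma (cf.~\cite{Willems,HP,Rantzer}). We prove it by examining a least squares residual, a device familiar from proofs of Farkas' lemma.

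\begin{lem}\label{lem:ls}
Let $F,C\in\R^{k\times k}$, with $F$ Hurwitz and $C\succ0$. Suppose that
\begin{equation}\label{eq:freq}
x^\ast Cx\le\|(\jmath\omega I-F^T)x\|_2^2
\end{equation}
for all $\omega\in\R$, $x\in\C^k$. Then some real $X\succ0$ satisfies
\[
R(X):=FX+XF^T+X^2+C\preceq0 .
\]
\end{lem}
\begin{proof}
Minimise $\|R(X)+S\|_F^2$ over real $X=X^T$ and real $S\succeq0$. The minimum is attained, because
\[
\tr(R(X)+S)=\|X\|_F^2+\tr(2FX+C)+\tr(S)
\]
tends to infinity with $\|X\|_F+\|S\|_F$. At a minimiser, put $Z=R(X)+S$ and $G=F+X$. The variations $S+tuu^T$ (with $t\ge0$), $(1+t)S$, and $X+tE$ (with $E=E^T$) give, respectively,
\[
Z\succeq0,\qquad \tr(SZ)=0,\qquad G^TZ+ZG=0 .
\]
As $S$ and $Z$ are positive semidefinite, $SZ=0$.

Suppose that $Z\ne0$. Since $G^TZ=-ZG$, the complex range of $Z$ is invariant under $G^T$, so it contains a vector $x=Zy\ne0$ with $G^Tx=\lambda x$. Both $y^\ast Zy$ and $x^\ast Zx$ are positive, because $Z\succeq0$ and $Zy\neq 0$. From
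\[
0=y^\ast(G^TZ+ZG)y=2\,\Re(\lambda)\,y^\ast Zy
\]
we get $\Re(\lambda)=0$. Now $Z=GX+XG^T-X^2+C+S$, while $Sx=SZy=0$ and $Xx=(\lambda I-F^T)x$. Therefore
\begin{align*}
0<x^\ast Zx&=2\,\Re(\lambda)\,x^\ast Xx-\|Xx\|_2^2+x^\ast Cx\\
&=x^\ast Cx-\|(\lambda I-F^T)x\|_2^2,
\end{align*}
contrary to~\eqref{eq:freq}. Hence $Z=0$ and $R(X)=-S\preceq0$.

Finally, $Q=-(FX+XF^T)\succeq C\succ0$ and $F$ is Hurwitz, so $X=\int_0^\infty e^{tF}Qe^{tF^T}dt\succ0$.
\end{proof}

\subsection{$\alpha$-Diagonal Stability and the Comparison Matrix}
We can now prove~\cite[Theorem~2]{SA}. The number of blocks plays no role in the argument, so we leave it arbitrary.

\begin{thm}\label{thm:block}
Let $A$ satisfy (a) and (b), and let $M=\cM^\alpha(A)$. Then $A$ is $\alpha$-diagonally stable. More precisely, there exist $v$, $w$ satisfying~\eqref{eq:vw} and $X_i\succ0$ satisfying
\begin{equation}\label{eq:local}
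A_{ii}X_i+X_iA_{ii}^T+m_{ii}(I+X_i^2)\preceq0,
\end{equation}
and any such choice gives the solution
\begin{equation}\label{eq:X}
X=\diag{\frac{v_1}{w_1}X_1,\dots,\frac{v_n}{w_n}X_n}
\end{equation}
to the Lyapunov inequality~\eqref{eq:lyap}.
\end{thm}
\begin{proof}
Since $\cM(M)=M$, condition (a) and Lemma~\ref{lem:vectors} provide $v$ and $w$. Condition (b) implies that
\begin{equation}\label{eq:sigma}
\underline\sigma(\jmath\omega I-A_{ii})\ge m_{ii}>0\quad\text{for all }\omega\in\R .
\end{equation}
Indeed, $T=\jmath\omega I-A_{ii}$ is nonsingular, so we can put $\gamma=1/\underline\sigma(T)$ and pick $u\ne0$ with $TT^\ast u=\gamma^{-2}u$. Then
\[
\jmath\omega I-H_i(\gamma)=\begin{pmatrix}T&-\gamma^{-2}I\\I&-T^\ast\end{pmatrix}
\ \text{annihilates}\ \begin{pmatrix}T^\ast u\\u\end{pmatrix},
\]
and (b) forces $\gamma\le\|A_{ii}^{-1}\|_2=1/m_{ii}$. Transposition preserves singular values, so by~\eqref{eq:sigma} Lemma~\ref{lem:ls} applies with $F=A_{ii}$ and $C=m_{ii}^2I$. Dividing its solution by $m_{ii}$ gives $X_i\succ0$ satisfying~\eqref{eq:local}.

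Take a real vector $x\ne0$ and write its blocks as $x_i=w_iy_i$. For all $i$ and $j$ we have
\[
2y_i^TA_{ij}X_jy_j\le-m_{ij}\left(\|y_i\|_2^2+\|X_jy_j\|_2^2\right).
\]
For $i=j$ this is~\eqref{eq:local}, and for $i\ne j$ it follows from $-m_{ij}=\|A_{ij}\|_2$ and $2ab\le a^2+b^2$. Multiplying by $w_iv_j$ and summing over $i$ and $j$, we obtain
\begin{multline*}
x^T(AX+XA^T)x\le-\sum_i w_i(Mv)_i\|y_i\|_2^2\\
-\sum_j v_j(M^Tw)_j\|X_jy_j\|_2^2<0,
\end{multline*}
which is~\eqref{eq:lyap}.
\end{proof}

Note that each $X_i$ depends on $A_{ii}$ alone, and the couplings enter only through $v$ and $w$. For a scalar block, \eqref{eq:local} reads $m_{ii}(X_i-1)^2\le0$. Hence for $\alpha=\{1,\dots,1\}$ formula~\eqref{eq:X} is the matrix $P_vP_w^{-1}$ of Theorem~\ref{thm:diag}.

Theorem~\ref{thm:block} contains the assertion of~\cite[Lemma~1]{SA} that $A$ is Hurwitz. Moreover, the Hamiltonian matrices were used only to obtain~\eqref{eq:sigma}. If the $A_{ii}$ are Hurwitz and $m_{ii}$ is redefined as $\min_\omega\underline\sigma(\jmath\omega I-A_{ii})$, then~\eqref{eq:sigma} is automatic, and the same proof gives the comparison matrix criterion of~\cite{SZP17}.

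\subsection{The Small Gain Condition}
In~\cite{SA}, the two-block theorem is derived from a small gain condition~\cite[Proposition~5]{SA}. We did not need this condition, but it also follows from Lemma~\ref{lem:ls}.

\begin{prop}
Let $\alpha=\{k_1,k_2\}$, let $A_{11}$, $A_{22}$ be Hurwitz, and put $K_i(s)=(sI-A_{ii})^{-1}A_{ij}$ for $\{i,j\}=\{1,2\}$. If $\|K_1\|_\Hinf<1/\gamma$ and $\|K_2\|_\Hinf<\gamma$ for some $\gamma>0$, then $A$ is $\alpha$-diagonally stable.
\end{prop}
\begin{proof}
Replacing $A$ by $D^{-1}AD$ with $D=\diag{I,\gamma I}$ does not affect $\alpha$-diagonal stability, so we may take $\gamma=1$. If $z=(\jmath\omega I-A_{ii}^T)x$, then $\|A_{ij}^Tx\|_2\le\|K_i\|_\Hinf\|z\|_2$ and $\|x\|_2\le\|(sI-A_{ii})^{-1}\|_\Hinf\|z\|_2$. Hence~\eqref{eq:freq} holds with $F=A_{ii}$ and $C=A_{ij}A_{ij}^T+\varepsilon I$ for a small $\varepsilon>0$. With the resulting $X_1,X_2\succ0$ and real $x_1$, $x_2$, we have
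\begin{align*}
2x_i^TA_{ii}X_ix_i&\le-\|A_{ij}^Tx_i\|_2^2-\|X_ix_i\|_2^2-\varepsilon\|x_i\|_2^2,\\
2x_i^TA_{ij}X_jx_j&\le\|A_{ij}^Tx_i\|_2^2+\|X_jx_j\|_2^2 .
\end{align*}
The sum of these four inequalities is $AX+XA^T\preceq-\varepsilon I$ for $X=\diag{X_1,X_2}$.
\end{proof}

\section{Numerical Example}\label{s:example}
Let $\alpha=\{2,1\}$ and
\[
A=\left(\begin{array}{cc|c}0&3&2\\-3&-8&0\\ \hline 1/4&0&-1\end{array}\right),\quad
M=\begin{pmatrix}1&-2\\-1/4&1\end{pmatrix}.
\]
Since $a_{11}=0$, no diagonal matrix solves~\eqref{eq:lyap}. The singular values of $A_{11}$ are $1$ and $9$, so $M=\cM^\alpha(A)$. Its eigenvalues are $1\pm1/\sqrt2$, which gives (a). Condition (b) holds for every negative scalar block. It also holds for $A_{11}$, because with $\tau=\gamma^{-2}<1$ the determinant of $\jmath\omega I-H_1(\gamma)$ equals
\[
\omega^4+(46-2\tau)\omega^2+(1-\tau)(81-\tau)>0 .
\]
In~\eqref{eq:local} we can take $X_2=1$ and
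\[
X_1=\begin{pmatrix}2&-3\\-3&8\end{pmatrix},
\]
for which the left-hand side is $-4uu^T$ with $u=(1,-3)^T$. The vectors $v=(3,1)^T$, $w=(1,3)^T$ satisfy~\eqref{eq:vw}, so $X=\diag{3X_1,1/3}$. Indeed,
\[
-(AX+XA^T)=\begin{pmatrix}54&-126&-13/6\\-126&330&9/4\\-13/6&9/4&2/3\end{pmatrix}
\]
has the leading principal minors $54$, $1944$ and $16847/24$.

\section{Discussion and Conclusion}\label{s:con}
We have proved both theorems of~\cite{SA}, the second one for any number of blocks. The stability criteria themselves are due to~\cite{SA,SZP17}. The argument is simpler in two places.

The first is the existence of the blocks $X_i$. The Bounded Real Lemma quoted in~\cite{SA,SZP17,SZP19} is derived in~\cite{ZDG} from the theory of stabilising solutions to Riccati equations and invariant subspaces of Hamiltonian matrices. The shorter route of~\cite{Rantzer,BV} obtains a dual matrix from a separation theorem. Only a trace inequality is known for that matrix, so a factorisation lemma is needed to split all of it into rank one terms, each belonging to a finite or infinite frequency. In Lemma~\ref{lem:ls} the certificate is the residual $Z$ itself, and the quadratic form of $R(X)$ is positive on the whole range of $Z$. Any one eigenvector of $G^T$ in this range therefore gives the contradiction, and neither separation nor decomposition is required.

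The second is the passage from the blocks to the whole matrix. Lemma~\ref{lem:ls} covers the boundary case $C=m_{ii}^2I$ without a limiting argument, and~\eqref{eq:local} makes the diagonal blocks obey the same bound as the off-diagonal ones. A single weighted sum then replaces the Schur complements of~\cite{SA}, as well as the block row norm bounds and the auxiliary matrix inequalities of~\cite{SZP17,SZP19}.

As in~\cite{SA}, the solution is assembled from problems of the size of one block. The least squares problem is a proof device, and we make no claim about its numerical efficiency: any method that solves~\eqref{eq:local} can be used in~\eqref{eq:X}.

\end{document}
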